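\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}

\title{Causal Effects and Graphs from Self-Exciting\\ Time Series with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time Hawkes networks in which an unknown number of nodes are never recorded. We show that self-excitation and acyclicity can replace the assumption of no unobserved confounding. If the logit of the link function is strictly convex or strictly concave, the law of the recorded series determines the outcome of every intervention on them, as well as the graph among them. This holds at every parameter value, with hidden confounders and hidden mediators, and without proxies, instruments, faithfulness, or knowledge of the link. The condition on the link is also necessary: the exponential link satisfies it, and the sigmoid link does not. With a bounded number of hidden nodes, interventional probabilities can be estimated uniformly at the parametric rate. For slowly switching networks, we give a closed-form estimator of the edge weights whose error bound does not depend on the number of hidden nodes.
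\end{abstract}

{\small\noindent\textbf{Keywords:} Unobserved confounding; Directed acyclic graph; Self-excitation; Generalized linear model; Identifiability.}

\section{Introduction}

A hospital records only a few of the processes at work in a patient. When one recorded event tends to follow another, the first may cause the second, or an unrecorded condition may drive both. The two explanations give different answers to the clinician's question of what would happen if the first event were prevented.

Wei, Xie, Josef and Kamaleswaran \cite{wei}, building on \cite{jnxx}, model such data by a discrete-time Hawkes network. For the sake of interpretability, they require a directed acyclic graph (DAG) in which nodes may excite themselves. To read this graph causally, they assume that there is no unobserved confounding. They describe that assumption as unlikely and untestable.

We show that their graph structure makes the assumption unnecessary. Suppose that the full network is acyclic, that every node is self-exciting, and that any subset of the nodes is recorded. Call a link \emph{curved} if its logit is strictly convex or strictly concave. Our results are as follows.
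\begin{itemize}
\item With curved links, the observed law determines all interventional distributions and the graph among the observed nodes. It also determines which of them have hidden parents (Theorem~\ref{thm:main}). For the linear link, asynchronous recording suffices (Corollary~\ref{cor:async}).
\item Interventions are identified \emph{if and only if} the link is curved. The structural conditions cannot be dropped either (Theorem~\ref{thm:sharp}).
\item Interventional probabilities are Lipschitz in the observed law, even where the hidden network is poorly determined (Theorem~\ref{thm:rate}). In sparse, slowly switching networks, pattern counts from $O(\log d)$ short records recover the graph on $d$ observed nodes, however many nodes are hidden (Theorem~\ref{thm:free}).
\end{itemize}

\subsection{Motivating example}

Consider a node with the exponential link and memory depth one. Let $u_m$ be the probability that an event at time 1 is followed by exactly $m$ quiet steps and then another event. The sequence $u_1,u_2,\dots$ obeys a linear recurrence. Self-excitation and acyclicity ensure that the recurrence can be run one step backward, which gives an extrapolated value at $m=0$.

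The true $u_0$ exceeds this value. The excess counts the repeat events produced by self-excitation, and these occur independently of the hidden state. They therefore form a randomized experiment inside the observational data. No single event can be assigned to this experiment, but its law can be computed; see \eqref{eq:schur}. Theorem~\ref{thm:main} extends this to all curved links and all interventions.

\subsection{Literature}

\subsubsection{Causal discovery with hidden time series}

Constraint-based methods recover an equivalence class under faithfulness \cite{entner}. For linear autoregressions, direct effects can be identified at generic parameters \cite{geiger,hochsprung}; the latter work excludes edges from observed to hidden series. Jin and Huang \cite{jin} find hidden nodes of continuous-time Hawkes processes under rank faithfulness, when those nodes have suitable observed surrogates. Mossel and Sridhar \cite{mossel} recover the undirected graph on any observed subset from jumps of the intensity, using a time resolution that tends to zero. Tank, Fox and Shojaie \cite{tank} treat mixed sampling frequencies in linear non-Gaussian models without hidden series. Our identification results concern nonlinear models at a fixed time step, allow hidden mediators, and have no exceptional parameter set.

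\subsubsection{Causal effects under latent dynamics}

Confounded effects are not identified without further structure \cite{pearl}. Proxy methods obtain it from observed variables that are rich enough to resolve the hidden state \cite{miao,tennenholtz}. Bruns-Smith and Zhou \cite{bruns} relate the observed Markov property to memoryless confounding under a faithfulness condition.

The closest work is that of Hu and Shum \cite{hushum}. They identify a latent Markov model by diagonalizing a product of four operators, a device also used in \cite{carroll}. Lemma~\ref{lem:ratio} adapts this device. Their argument needs observations that resolve the hidden state, distinct eigenvalues, and a normalization. We need none of these, because we never reconstruct the hidden state. One binary series may be confounded by arbitrarily many hidden nodes. In exchange, we use longer records and a curved link.

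We also use inverse probability weighting \cite{robins}, the matrix-product description of hidden Markov chains \cite{blackwell}, the criterion of Rogers and Pitman \cite{rogers} for a function of a chain to be Markov, and the absence of aliasing for a positive spectrum \cite{phillips}.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, and $A\oplus A'$ for a block-diagonal matrix. Stochastic matrices have rows summing to one. Inside a matrix product, a function of the state stands for the corresponding diagonal matrix, or for a column vector if it is the argument of the product.

\section{Discrete-Time Hawkes Network with Hidden Nodes}

\subsection{Set-up and background}

Let $V=O\cup H$ be a finite set of binary nodes. The $d$ nodes in $O$ are observed and those in $H$ are hidden. Fix a memory depth $\tau\ge1$. For $t\ge1$, define the \emph{window}
\[
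w_t=\big(y^{(j)}_{t-k}\big)_{j\in V,\,k\in[\tau]}=(o_t,h_t),
\]
where $o_t$ and $h_t$ are its observed and hidden parts.

A \emph{network} consists of an arbitrary law for $w_1$ and \emph{mechanisms} $p_j$ with values in $(0,1)$. Given the past, the variables $y_t^{(j)}$ are independent Bernoulli variables with means $p_j(w_t)$. The \emph{observed law} is the law of $(o_t)_{t\ge1}$. Stationarity is not assumed.

For $j\ne i$, the graph has an edge $j\to i$ if $p_i$ depends on some lag of node $j$. Cycles therefore have length at least two. Let $p_j^a$ be $p_j$ with the entry $y^{(j)}_{t-\tau}$ set to $a$. Node $j$ is \emph{self-exciting} if $p_j^1>p_j^0$ everywhere.

\subsection{Generalized linear model}

A \emph{link} is a continuous, strictly increasing map $g:J\to(0,1)$ on an open interval $J$. Node $i$ \emph{has link $g$} if
\begin{equation}\label{eq:link}
p_i(w_t)=g\big(\eta_i+b_i\,y^{(i)}_{t-\tau}\big),\qquad b_i>0,
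\end{equation}
where $\eta_i$ is any function of the other entries of $w_t$. It is a \emph{Hawkes node} if, in addition,
\[
p_i(w_t)=g\Big(\nu_i+\sum_{j\in V}\sum_{k\in[\tau]}\alpha_{ijk}\,y^{(j)}_{t-k}\Big),\qquad b_i=\alpha_{ii\tau}.
\]
This is the model of \cite{wei} without covariates. For their weights $\alpha_{ijk}=\alpha_{ij}e^{-Rk}$, the condition $b_i>0$ means $\alpha_{ii}>0$. When $\tau=1$, we omit the lag index.

Put $\ell=\log\{g/(1-g)\}$, so that $g$ is curved when $\ell$ is strictly convex or strictly concave on $J$. The following links are curved:
\begin{itemize}
\item the exponential link $1-e^{-x}$ on $(0,\infty)$;
\item the linear link $x$ on $(0,1/2)$;
\item the complementary log-log link $1-\exp(-e^x)$ on $\RR$.
\end{itemize}
The sigmoid link has $\ell(x)=x$ and is not curved.

\subsection{Interventions}

Let $\cI\subseteq O$. An \emph{intervention on $\cI$} selects finitely many pairs $(i,t)$ with $i\in\cI$ and $t\ge1$. For each pair, it replaces $p_i(w_t)$ by a prescribed function $\pi_{it}(o_1,\dots,o_t)\in[0,1]$. This covers forcing an event, suppressing a node for a period, and adaptive treatment rules.

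\section{Identification without Causal Sufficiency}

\subsection{Main result}

We need two assumptions. Their graphical parts hold in any DAG, and they also permit feedback between observed nodes.

\begin{assumption}\label{as:hidden}
Every hidden node is self-exciting, and no directed cycle consists of hidden nodes only.
\end{assumption}

\begin{assumption}\label{as:target}
Every $i\in\cI$ has a curved link, and no directed cycle through $i$ has all its other nodes hidden.
\end{assumption}

\begin{theorem}[Identification]\label{thm:main}
Consider two networks with the same $O$ and $\tau$ that satisfy Assumptions~\ref{as:hidden} and~\ref{as:target} and have the same observed law. Their hidden sets, graphs, links and initial laws may differ. Then:
\begin{enumerate}
\item[(a)] The process $\big(o_t,(p_i(w_t))_{i\in\cI}\big)_{t\ge1}$ has the same law in both networks.
\item[(b)] Every intervention on $\cI$ produces the same observed law in both networks.
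\item[(c)] Let $i\in\cI$ be a Hawkes node in both networks. For all $j\in O$ and $k\in[\tau]$, the two weights $\alpha_{ijk}$ have the same sign (positive, negative or zero). They are equal if the two links of $i$ agree.
\item[(d)] A node of $\cI$ has a hidden parent in one network if and only if it has one in the other. If $\cI=O$, then no observed node has a hidden parent if and only if $(o_t)$ is a time-homogeneous Markov chain.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app}. Part (a) drives the rest. The propensity $p_i(w_t)$ cannot be computed from the data, but its joint law with the data is identified, and inverse probability weighting needs nothing more.

\begin{remark}[Pairs suffice]
In an acyclic self-exciting network, we may declare all nodes but two to be hidden. With a known curved link, the bivariate law of two Hawkes nodes thus determines their direct weights and their total effects on each other. No adjustment set is needed.
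\end{remark}

\subsection{A special case: linear link function}

In the application of \cite{wei}, vital signs and laboratory tests are recorded on different schedules. For the linear link, this loses nothing at the level of identification.

\begin{corollary}[Asynchronous recording]\label{cor:async}
Let $\tau=1$. Consider two acyclic networks in which all nodes are Hawkes nodes with the linear link, and $p_i<1/2$ for $i\in\cI$. Let each $j\in O$ be recorded only on an infinite arithmetic progression of times, which may depend on $j$. If the recorded values have the same law in both networks, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\subsection{Necessity of the assumptions}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\tau=1$ and let $g$ be a link. In each case below, there are two networks whose only observed node $x$ is a Hawkes node with link $g$. They have the same observed law, but different probabilities of $x_2=1$ when $x_1$ is forced to be $1$. One has no hidden nodes. The other is:
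\begin{enumerate}
\item[(a)] acyclic with one self-exciting hidden node, provided that $g$ is not curved;
\item[(b)] a network with one self-exciting hidden node, which may form a cycle with $x$;
\item[(c)] acyclic with two hidden nodes, which need not be self-exciting.
\end{enumerate}
Moreover, for the sigmoid link, two acyclic self-exciting networks can have the same observed law and different weights on an edge between observed Hawkes nodes.
\end{theorem}

By Theorems~\ref{thm:main}(b) and~\ref{thm:sharp}(a), the curved links are exactly those that identify interventions in all acyclic self-exciting networks.

\section{Non-asymptotic Performance Guarantee}

We now observe $n$ independent records from one network, such as one record per patient.

\subsection{A bounded number of hidden nodes}

Fix $O$, $\cI$, $\tau$, an integer $N$ and $\kappa>0$. Fix a link $g$ with $\ell\in C^\infty(J)$, $\ell'>0$ and $\ell''$ nowhere zero, and a compact interval $J_0\subset J$. Let $\mathfrak N$ be the class of networks that satisfy Assumptions~\ref{as:hidden} and~\ref{as:target} and the following conditions:
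\begin{itemize}
\item $|H|\le N$, and all mechanisms take values in $[\kappa,1-\kappa]$;
\item $p_j^1-p_j^0\ge\kappa$ for $j\in H\cup\cI$;
\item the nodes of $\cI$ have link $g$, with arguments in $J_0$.
\end{itemize}
Fix an intervention on $\cI$ and an event involving finitely many observed variables. Let $\psi(\cN)$ be the probability of this event under the intervention in network $\cN$. Let $\operatorname{dist}_L$ be the $\ell_\infty$ distance between two laws of $(o_1,\dots,o_L)$.

\begin{theorem}[Uniform parametric rate]\label{thm:rate}
There are $L$ and $C$, depending only on the objects fixed above, such that
\[
|\psi(\cN)-\psi(\cN')|\le C\operatorname{dist}_L(\cN,\cN')\qquad\text{for all }\cN,\cN'\in\mathfrak N .
\]
Given $n$ records of $(o_1,\dots,o_L)$ from $\cN\in\mathfrak N$, let $\hat\cN\in\mathfrak N$ minimize the distance to their empirical law, up to $n^{-1/2}$. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
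\[
|\psi(\hat\cN)-\psi(\cN)|\le C\sqrt{\log(2/\varepsilon)/n}.
\]
\end{theorem}

The bound requires no eigenvalue gap and no lower bound on the influence of a hidden node on other nodes. However, $L$ and $C$ grow rapidly with $N$, and the minimization is not convex.

\subsection{An arbitrary number of hidden nodes}

Let $\tau=1$. Fix distinct $i,j\in O$ and write $x_t=y_t^{(j)}$ and $\bar y_t=1-y_t^{(i)}$. Let $\gamma$ be the number of consecutive zeros of $x$ after time $1$. For an integer $M$, put
\[
Z=x_1(-1)^\gamma\binom M\gamma,
\]
with $Z=0$ when $\gamma>M$. Writing $\hat\EE$ for the average over records, we estimate $e^{-\alpha_{ij}}$ by
\begin{equation}\label{eq:est}
\hat\omega_{ij}=\frac{\hat\EE[x_1]\,\hat\EE[Z\bar y_{\gamma+3}]\big/\hat\EE[Z]-\hat\EE[x_1x_2\bar y_3]}{\hat\EE[x_1(1-x_2)\bar y_3]} .
\end{equation}
The value is clipped to $[0,1]$, and set to $1$ if undefined. Only times $1,\dots,M+3$ are used.

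\begin{theorem}[Bound free of the hidden dimension]\label{thm:free}
Consider an acyclic network with $\tau=1$ in which every node has at most $\Delta\ge1$ parents and, from any window, changes state with probability at most $\delta$. Let the observed nodes be Hawkes nodes with the exponential link, non-negative weights, and mechanisms in $[\kappa,1-\kappa]$. If $3\le M\le1/(24\Delta\delta)$, then with probability at least $1-\varepsilon$,
\[
\max_{i,j\in O,\ i\ne j}\big|\hat\omega_{ij}-e^{-\alpha_{ij}}\big|\le\frac{20}{\kappa^4}\bigg\{(24M\Delta\delta)^M+2^M\sqrt{\frac{2\log(10d^2/\varepsilon)}{n}}\bigg\}.
\]
\end{theorem}

\begin{remark}[Exact graph recovery]
The first term in braces does not vanish as $n$ grows, but a suitable $M$ makes it exponentially small in $1/(\Delta\delta)$. Suppose that $\kappa$ and all nonzero weights between observed nodes are at least $\delta^c$, and fix $M\ge3$ with $M>5c$. For $\delta$ below a threshold depending only on $c$, $M$ and $\Delta$, thresholding \eqref{eq:est} recovers the graph on $O$. It needs $n=O(\log(d/\varepsilon))$ records and $O(d^2n)$ operations, with constants that depend on these parameters but not on $|H|$.
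\end{remark}

\section{Conclusion}

In acyclic self-exciting networks with curved links, hidden nodes do not obstruct the identification of causal effects or of the observed graph. Their presence also has observable consequences. The results assume finitely many binary hidden nodes and time-invariant mechanisms. Two questions remain open: whether general interventions can be estimated efficiently when many nodes are hidden, and whether the bias in Theorem~\ref{thm:free} can be removed uniformly in $|H|$.

\appendix

\section{Additional Technical Details}\label{app}

\subsection{Proof of identification}

Call an observed window $r$ a \emph{successor} of $o$ if it arises from $o$ by dropping the oldest values and appending new ones. A \emph{walk} is a sequence of windows, each a successor of the one before. Any window can be reached from any other in $\tau$ steps.

For a successor $r$ of $o$, define $P_{or}(h,h')$ as the probability of moving from $(o,h)$ to $(r,h')$. By conditional independence,
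\[
P_{or}=\Pi_{or}K_o .
\]
Here $K_o$ is the transition matrix of the hidden window. The positive diagonal matrix $\Pi_{or}$ gives the probability of the new observed values. With the row vector $\mu_o(h)=\PP(w_1=(o,h))$, every walk satisfies
\begin{equation}\label{eq:path}
\PP(o_1=r_1,\dots,o_m=r_m)=\mu_{r_1}P_{r_1r_2}\cdots P_{r_{m-1}r_m}\one .
\end{equation}

Fix $i\in\cI$. Let $o^0,o^1$ differ only in the oldest entry of node $i$, which equals $a$ in $o^a$. These two windows have the same successors. Let $r^0,r^1$ be successors that differ only in the newest entry of node $i$, which equals $c$ in $r^c$. Abbreviate $K_a=K_{o^a}$ and $P_{ac}=P_{o^ar^c}$. Put $q_{a1}=p_i(o^a,\cdot)$ and $q_{a0}=1-q_{a1}$.

\begin{lemma}\label{lem:scan}
Every $K_o$ is invertible, and $K_0K_1^{-1}$ commutes with every $q_{ac}$.
\end{lemma}

\begin{proof}
Number the hidden nodes $1,\dots,m$ with parents before children. Given $o$, let $U_j$ be the stochastic matrix that updates the window of node $j$ alone. If children are updated before their parents, every node reads the old values of its parents. Hence
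\begin{equation}\label{eq:scan}
K_o=U_m\cdots U_1 .
\end{equation}
Fix the windows of the other nodes and the $\tau-1$ entries of node $j$ that survive the update. The corresponding block of $U_j$, from the dropped entry to the new entry, is
\[
\begin{pmatrix}1-p_j^0&p_j^0\\1-p_j^1&p_j^1\end{pmatrix},
\]
with determinant $p_j^1-p_j^0>0$. Up to permutations of rows and columns, $U_j$ is a direct sum of such blocks. Thus $K_o$ is invertible.

Let $D$ be the set of hidden nodes reachable from $i$ by a directed path whose later nodes are all hidden. No edge leads from $D$ to $H\setminus D$, so we may number $D$ last. Then \eqref{eq:scan} reads $K_a=B_aC$, where $B_a$ updates $D$ and $C$ updates $H\setminus D$. The factor $C$ does not depend on $a$, because all hidden children of $i$ lie in $D$.

Therefore $K_0K_1^{-1}=B_0B_1^{-1}$. This matrix changes only coordinates in $D$, so it commutes with every function of the other coordinates. By Assumption~\ref{as:target}, $D$ contains no parent of $i$, so each $q_{ac}$ is such a function.
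\end{proof}

Define the odds ratio of self-excitation,
\[
\theta_i=\frac{p_i^1(1-p_i^0)}{p_i^0(1-p_i^1)},
\]
and let $\Theta_{i,o}$ be the diagonal matrix with entries $\theta_i(o,h)$.

\begin{lemma}\label{lem:ratio}
We have $\Theta_{i,o^0}=P_{00}P_{10}^{-1}P_{11}P_{01}^{-1}$ and $\Theta_{i,o^1}=P_{11}P_{01}^{-1}P_{00}P_{10}^{-1}$.
\end{lemma}

\begin{proof}
Write $P_{ac}=\xi_aq_{ac}K_a$, where the positive function $\xi_a$ accounts for the other observed nodes. With $R=K_0K_1^{-1}$, Lemma~\ref{lem:scan} gives
\[
P_{00}P_{10}^{-1}P_{11}P_{01}^{-1}=\xi_0q_{00}\,R\,\frac{q_{11}}{q_{10}}\,R^{-1}\frac1{\xi_0q_{01}}=\frac{q_{00}q_{11}}{q_{01}q_{10}} .
\]
Exchanging $0$ and $1$ gives the second identity.
\end{proof}

Now take two families $(\mu,P)$ and $(\mu',P')$ with invertible blocks, possibly of different sizes, that give the same values in \eqref{eq:path}. Put $\bP_{or}=P_{or}\oplus P'_{or}$. For any windows $o$ and $r$, let $\cA_{or}$ be the span of the products of these matrices along walks from $o$ to $r$. The walk with no steps contributes the identity to $\cA_{oo}$.

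\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(i)] If $A\oplus A'\in\cA_{or}$, then $\mu_oA\one=\mu_o'A'\one$.
\item[(ii)] $\cA_{or}\cA_{rs}\subseteq\cA_{os}$.
\item[(iii)] If $r$ is a successor of $o$, then $\bP_{or}^{-1}\in\cA_{ro}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:path} by linearity, and (ii) by joining walks. For (iii), let $W$ be the product along a walk from $r$ to $o$. Then $Q=W\bP_{or}$ is an invertible element of $\cA_{rr}$. By the Cayley--Hamilton theorem, $Q^{-1}$ is a polynomial in $Q$. Hence $\bP_{or}^{-1}=Q^{-1}W\in\cA_{ro}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Primes refer to the second network. The four factors in the first identity of Lemma~\ref{lem:ratio} lead through $o^0,r^0,o^1,r^1,o^0$, and the second identity is symmetric. Lemma~\ref{lem:algebra} therefore gives
\begin{equation}\label{eq:member}
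\Theta_{i,o}\oplus\Theta'_{i,o}\in\cA_{oo}\qquad\text{for all }o\text{ and all }i\in\cI .
\end{equation}
This matrix is diagonal. By interpolation at its entries, $f(\Theta_{i,o})\oplus f(\Theta'_{i,o})\in\cA_{oo}$ for every function $f$.

Take a walk $r_1,\dots,r_m$ and functions $f_{it}$, and put $F_t=\prod_{i\in\cI}f_{it}(\Theta_{i,r_t})$. Then
\begin{equation}\label{eq:joint}
\EE\Big[\prod_{t\le m}\Big(1\{o_t=r_t\}\prod_{i\in\cI}f_{it}(\theta_i(w_t))\Big)\Big]=\mu_{r_1}F_1P_{r_1r_2}F_2\cdots P_{r_{m-1}r_m}F_m\one .
\end{equation}
By Lemma~\ref{lem:algebra}, this number is the same in both networks. So the process $(o_t,(\theta_i(w_t))_{i\in\cI})$ has the same law in both.

By \eqref{eq:link}, $\log\theta_i=\ell(\eta_i+b_i)-\ell(\eta_i)$. This is strictly monotone in $\eta_i$, because the link is curved. In each network, $p_i(w_t)$ is therefore a function of $(o_t,\theta_i(w_t))$. It follows that, almost surely,
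\[
p_i(w_t)=\EE\big[y_t^{(i)}\,\big|\,o_t,\theta_i(w_t)\big].
\]
Since $y_t^{(i)}$ is an entry of $o_{t+1}$, the right side is the same function of $(o_t,\theta_i(w_t))$ in both networks. This proves (a).

(b) The law under the intervention has density
\begin{equation}\label{eq:ipw}
\prod_{(i,t)}\Big(\frac{\pi_{it}}{p_i(w_t)}\Big)^{y_t^{(i)}}\Big(\frac{1-\pi_{it}}{1-p_i(w_t)}\Big)^{1-y_t^{(i)}}
\end{equation}
with respect to the original law, where the product runs over the selected pairs. This density is a fixed function of the process in (a).

(c) Every window has positive probability at time $\tau+1$. By (a), the set $\{p_i(o,h):h\}$ is thus the same in both networks, for every $o$. Its minimum is
\[
g\Big(c_i+\sum_{j\in O}\sum_{k\in[\tau]}\alpha_{ijk}o_{jk}\Big),
\]
where $c_i$ does not depend on $o$. Changing the single entry $o_{jk}$ reveals the sign of $\alpha_{ijk}$. Applying $g^{-1}$ first reveals its value.

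(d) Node $i$ has a hidden parent exactly when one of the sets $\{p_i(o,h):h\}$ has more than one element. This proves the first claim.

If no observed node has a hidden parent, then $(o_t)$ is clearly a homogeneous Markov chain. Conversely, suppose that it is one. Its transition probabilities to successors are positive, so they form a family of invertible $1\times1$ blocks with the same path probabilities. Use this family as $(\mu',P')$. The argument for \eqref{eq:member} gives $\Theta_{i,o}\oplus c_{i,o}\in\cA_{oo}$ for some scalar $c_{i,o}$. Hence $(\Theta_{i,o}-c_{i,o}I)^2\oplus0\in\cA_{oo}$, and Lemma~\ref{lem:algebra} yields
\[
\EE\big[1\{o_{\tau+1}=o\}(\theta_i(w_{\tau+1})-c_{i,o})^2\big]=0 .
\]
So $\theta_i(o,h)$ does not depend on $h$. By curvature, neither does $p_i(o,h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:async}]
We first show that the full transition matrix $P$ has positive real spectrum. Let $y$ be a node without children, with mechanism $\eta+by$, and let $Q$ be the transition matrix of the other nodes. For functions $f_0,f_1$ of those nodes,
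\[
P(f_0+yf_1)=(Qf_0+\eta\,Qf_1)+y\,b\,Qf_1 .
\]
So $P$ is block triangular with diagonal blocks $Q$ and $bQ$. The claim follows by induction.

Let $\mu$ be the law at time $0$, and let $Y_j$ denote multiplication by $y^{(j)}$. Every moment of the observed nodes has the form
\[
\mu P^{n_1}Y_{j_1}P^{n_2}Y_{j_2}\cdots P^{n_m}Y_{j_m}\one ,\qquad n_s\ge0 .
\]
Fix $j_1,\dots,j_m$. Choose gaps $n_s^*$ for which all the variables involved are recorded, and let $k$ be a common multiple of the recording periods. The two networks have equal moments whenever $n_s\in\{n_s^*,n_s^*+k,\dots\}$ for all $s$.

The matrix $\bP=P\oplus P'$ has positive spectrum. Thus $\bP^{n-n_s^*}$ is the function $z^{(n-n_s^*)/k}$, with the principal branch, evaluated at $\bP^k$. By Hermite interpolation, it is a polynomial in $\bP^k$. Multilinearity now gives equality for all gaps. The observed laws agree, and Theorem~\ref{thm:main} applies.
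\end{proof}

\subsection{Proof of sharpness}

We use one elementary fact:
\begin{quote}
$(*)$ If $0<r_0<s_0<s_1<r_1<1$, then the affine map $\phi$ with $\phi(r_c)=s_c$ satisfies $0<\phi(0)<\phi(1)<1$.
\end{quote}
Indeed, its slope lies in $(0,1)$ and it has a fixed point in $(r_0,r_1)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each case, we give $x$ a hidden parent $z$ with positive weight, and arrange that
\begin{equation}\label{eq:belief}
\PP(z_t=1\mid x_0,\dots,x_t)=s_{x_t}\quad\text{for all }t,\qquad s_0<s_1 .
\end{equation}
We impose this at time $0$ and choose the mechanism of $z$ to preserve it.

Then $x$ is a Markov chain. Its transition probabilities $\bar q_a=\PP(x_{t+1}=1\mid x_t=a)$ lie in $g(J)$ and satisfy $\bar q_0<\bar q_1$. So $x$ has the law of an isolated Hawkes node with link $g$. For the isolated node, forcing $x_1=1$ gives $x_2=1$ with probability $\bar q_1$. In the larger network, the intervention leaves $\PP(z_1=1)=\EE s_{x_1}<s_1$ unchanged, so the probability is strictly smaller.

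\emph{Case (b).} Let $q_{a1}(z)=g(\nu+ba+\alpha z)$ with $b,\alpha>0$, and $q_{a0}=1-q_{a1}$. Put $\Lambda_{ac}=q_{ac}(1)/q_{ac}(0)$, so that $\Lambda_{a0}<1<\Lambda_{a1}$. Choose the odds $m_a=s_a/(1-s_a)$ with
\begin{equation}\label{eq:odds}
1<m_1/m_0<\min\{\Lambda_{01},1/\Lambda_{10}\}.
\end{equation}
After $x$ moves from $a$ to $c$, the old value of $z$ has posterior odds $m_a\Lambda_{ac}$. By \eqref{eq:odds},
\[
m_a\Lambda_{a0}<m_0<m_1<m_a\Lambda_{a1}\qquad(a=0,1).
\]
So $(*)$ gives an affine map $\phi_a$ that sends the two posterior probabilities to $s_0$ and $s_1$. Give $z$ the mechanism $\phi_x(z)$. It is self-exciting and preserves \eqref{eq:belief}.

\emph{Case (a).} The function $\ell(\nu+2b)-2\ell(\nu+b)+\ell(\nu)$ is continuous on the convex set $\{(\nu,b):b>0,\ \nu\in J,\ \nu+2b\in J\}$. If it had no zero, it would have constant sign, and $g$ would be curved. Take a zero $(\nu,b)$ and use the preceding construction with $\alpha=b$.

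The odds ratio $\theta>1$ of $x$ then does not depend on $z$. Equivalently,
\[
\Lambda_{00}/\Lambda_{10}=\Lambda_{01}/\Lambda_{11}.
\]
This common value exceeds one, because $q_{00}/q_{10}=1+(\theta-1)q_{01}$ increases with $z$. Take it as $m_1/m_0$. Then \eqref{eq:odds} holds, since $\Lambda_{00}<1<\Lambda_{11}$. Also $m_0\Lambda_{0c}=m_1\Lambda_{1c}$ for both $c$. Hence $\phi_0=\phi_1$, and there is no edge $x\to z$.

\emph{Case (c).} Add a hidden node $u$ whose values are independent fair coins. Give $x$ the mechanism $g(\nu+bx+\alpha z+\alpha'u)$ with $\alpha'>0$, and give $z$ a mechanism $\phi(z,u)$. Let $\mu_{ac}$ be the posterior law of the old $(z,u)$ after $x$ moves from $a$ to $c$. Preserving \eqref{eq:belief} amounts to the four linear equations $\mu_{ac}(\phi)=s_c$.

At $b=\alpha=0$, we have $\mu_{ac}=\operatorname{Bern}(s_a)\otimes\operatorname{Bern}(r_c)$ for some $r_0<r_1$ that do not depend on $s_0,s_1$. Choose $r_0<s_0<s_1<r_1$. The system is then nonsingular, and its solution is the affine function of $u$ in $(*)$. By continuity, the solution still takes values in $(0,1)$ for small $b,\alpha>0$.

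\emph{Sigmoid weights.} Add an observed Hawkes node $v$ without parents. Let $x$ have odds $4^{v-1}2^x2^z$, so that the edge $v\to x$ has weight $\log4$. The pair $(\Lambda_{00},\Lambda_{01})$ equals $(5/6,5/3)$ for $v=0$ and $(2/3,4/3)$ for $v=1$. In both cases, $\Lambda_{00}/\Lambda_{10}=\Lambda_{01}/\Lambda_{11}=10/9$.

Take $m_0=1$ and $m_1=10/9$, and apply the construction of case (a) for each value of $v$. This gives a self-exciting hidden mediator $v\to z\to x$. Relation \eqref{eq:belief} then holds with the history of $v$ added to the condition. Given the observed past, the odds of $x$ are
\[
4^{v-1}2^x\,\frac{1+\Lambda_{01}}{1+\Lambda_{00}}=\frac4{11}\Big(\frac{77}{20}\Big)^v2^x .
\]
This is a sigmoid network without hidden nodes, in which the weight is $\log(77/20)\ne\log4$.
\end{proof}

\subsection{Proof of the uniform parametric rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
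All constants depend only on the objects fixed before the theorem.

\emph{Step 1: a quantitative form of \eqref{eq:joint}.} For $\cN,\cN'\in\mathfrak N$, define $\cA_{or}$ as before. Parts (ii) and (iii) of Lemma~\ref{lem:algebra} do not use equality of the observed laws. Call an element \emph{bounded} if it is a combination of walks of bounded length with bounded coefficients. For such an element and a large enough constant $L$,
\[
|\mu_oA\one-\mu_o'A'\one|\le C\operatorname{dist}_L(\cN,\cN').
\]
The matrices $\bP_{or}$ have bounded size and entries. By the proof of Lemma~\ref{lem:scan}, their determinants are bounded away from zero. The Cayley--Hamilton formula thus makes $\bP_{or}^{-1}$ bounded, and hence also the element in \eqref{eq:member}.

The diagonal entries of that element lie in $[1+\kappa,\kappa^{-2}]$. For smooth $f$, apply Newton's interpolation formula at the distinct entries. Its divided differences are bounded by finitely many derivatives of $f$, however close the entries are. So the two values of \eqref{eq:joint} differ by at most $C\operatorname{dist}_L(\cN,\cN')$. This holds uniformly for bounded $m$ and for functions $f_{it}$ with uniformly bounded derivatives of each order.

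\emph{Step 2: the propensity as a function of $\theta_i$.} The weights $b_i$ lie in a fixed compact interval $B\subset(0,\infty)$. Extend $\ell|_{J_0}$ to a smooth $\bar\ell$ on $\RR$ with $|\bar\ell''|$ bounded away from zero. Separately, extend $g|_{J_0}$ to a smooth $\bar g:\RR\to(0,1)$ with $\bar g'>0$.

For $(\beta,\theta)\in B\times[1+\kappa,\kappa^{-2}]$, the equation $\bar\ell(\eta+\beta)-\bar\ell(\eta)=\log\theta$ has a unique solution $\eta$, which is smooth in $(\beta,\theta)$. Put $\varphi^a_\beta(\theta)=\bar g(\eta+a\beta)$. Then $p_i^a=\varphi^a_{b_i}(\theta_i)$. Implicit differentiation gives
\[
\partial_\beta\eta=-\frac{\bar\ell'(\eta+\beta)}{\bar\ell'(\eta+\beta)-\bar\ell'(\eta)},\qquad
\partial_\beta(\eta+\beta)=-\frac{\bar\ell'(\eta)}{\bar\ell'(\eta+\beta)-\bar\ell'(\eta)} .
\]
The larger of $\bar\ell'(\eta)$ and $\bar\ell'(\eta+\beta)$ is at least $\beta^{-1}\log\theta>0$. Choose $a=0$ if $\ell$ is convex and $a=1$ if it is concave. Then $\partial_\beta\varphi_\beta^a$ has constant sign. By compactness, it is bounded away from zero.

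\emph{Step 3: the self-excitation weight.} With this $a$, define
\[
\Phi_\cN(\beta)=\EE_\cN\Big[1\{y_1^{(i)}=a\}\big\{\varphi^a_\beta(\theta_i(w_{\tau+1}))-y^{(i)}_{\tau+1}\big\}\Big].
\]
It vanishes at $b_i$. Since $\PP(y_1^{(i)}=a)\ge\kappa$, its derivative has constant sign and absolute value at least some $c>0$. By Step 1,
\[
c\,|b_i-b_i'|\le|\Phi_{\cN'}(b_i)|=|\Phi_{\cN'}(b_i)-\Phi_\cN(b_i)|\le C\operatorname{dist}_L(\cN,\cN').
\]

\emph{Step 4: conclusion.} For $\beta\in B^{\cI}$, let $\Psi_\cN(\beta)$ be the expectation of the event's indicator times \eqref{eq:ipw}, with each $p_i^a$ replaced by $\varphi^a_{\beta_i}(\theta_i)$. This function is uniformly Lipschitz in $\beta$, and $\psi(\cN)=\Psi_\cN(b)$. Steps 1 and 3 give
\[
|\psi(\cN)-\psi(\cN')|\le|\Psi_\cN(b)-\Psi_{\cN'}(b)|+|\Psi_{\cN'}(b)-\Psi_{\cN'}(b')|\le C\operatorname{dist}_L(\cN,\cN').
\]
Finally, $\operatorname{dist}_L(\hat\cN,\cN)$ is at most $n^{-1/2}$ plus twice the error of the empirical law. Hoeffding's inequality and a union bound over the boundedly many paths finish the proof.
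\end{proof}

\subsection{Proof of the bound free of the hidden dimension}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The range of $M$ forces $\delta\le1/72$, so every node is self-exciting. Fix $i\ne j$, and treat every node except $j$ as hidden. Then $P_{ac}=q_{ac}K_a$, and Lemma~\ref{lem:scan} applies to node $j$. The exponential link gives $q_{10}=e^{-b}q_{00}$, where $b=\alpha_{jj}$.

\emph{Step 1: an exact formula.} By Lemma~\ref{lem:scan}, $P_{10}P_{00}^{-1}=e^{-b}K_1K_0^{-1}$. Therefore
\begin{equation}\label{eq:schur}
S:=P_{11}-P_{10}P_{00}^{-1}P_{01}=(q_{11}-e^{-b}q_{01})K_1=(1-e^{-b})K_1 .
\end{equation}
Let $\mu(h)$ be the probability that $x_1=1$ and the other nodes are in state $h$ at time $1$. Let $f_a(h)$ be the value of $1-p_i$ when $x=a$, so that $f_1=e^{-\alpha_{ij}}f_0$. Since $K_1=P_{10}+P_{11}$ and $K_1\one=\one$,
\begin{equation}\label{eq:exact}
e^{-\alpha_{ij}}=\frac{(\mu\one)(\mu Sf_1)/(\mu S\one)-\mu P_{11}f_1}{\mu P_{10}f_0}.
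\end{equation}
The five averages in \eqref{eq:est} have as expectations the five terms in \eqref{eq:exact}, except that $S$ is replaced by
\begin{align*}
S_M&=P_{11}+\sum_{m=1}^M(-1)^m\binom MmP_{10}P_{00}^{m-1}P_{01}\\
&=S+e^{-b}K_1K_0^{-1}(I-P_{00})^Mq_{01}K_0 .
\end{align*}

\emph{Step 2: the bias.} We use a scale of norms, as in Ovsyannikov's method. For $0\le\rho\le1/\Delta$, let
\[
\|f\|_\rho=\inf\sum_Te^{\rho|T|}\|f_T\|_\infty ,
\]
where the infimum runs over decompositions $f=\sum_Tf_T$ in which $f_T$ depends only on the nodes in $T$. These norms are submultiplicative, increase with $\rho$, and dominate $\|\cdot\|_\infty$. Put $\sigma=12\delta$, so that $4e\delta\le\sigma$.

Each factor in \eqref{eq:scan} is $U_l=I+G_l$. Here $G_l$ annihilates functions that do not depend on node $l$, adds at most $\Delta$ nodes to a support, and has $\ell_\infty$ operator norm at most $2\delta$. Inverting the $2\times2$ blocks gives $U_l^{-1}=I-(p_l^1-p_l^0)^{-1}G_l$. So $U_l^{-1}-I$ has the same properties, with norm at most $4\delta$.

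We claim that, for $\lambda\ge1$ and whenever the indices are at most $1/\Delta$,
\begin{equation}\label{eq:scale}
\|K_a^{\pm1}f\|_\rho\le\|f\|_{\rho+\sigma},\qquad
\|(I-P_{00})f\|_\rho\le\lambda^{-1}e^{\lambda\sigma}\|f\|_{\rho+\lambda\sigma}.
\end{equation}

For the first bound, apply the factors $U_l^{\pm1}$ one at a time. In the norm, give node $l$ the weight $e^{\rho+\sigma}$ before its factor is applied and $e^\rho$ afterward. A term whose support omits $l$ is unchanged. For any other term, the weighted size is multiplied by at most $e^{-\sigma}(1+4\delta e^{(\rho+\sigma)\Delta})\le e^{-\sigma}(1+\sigma)\le1$.

For the second bound, note that \eqref{eq:scan} acts on a function with parents first. Hence only the factors with $l\in T$ act nontrivially on $f_T$, and
\[
P_{00}f_T=(1-q_{01})\prod_{l\in T}(I+G_l)f_T ,
\]
with the order of \eqref{eq:scan}. Expand the $|T|+1$ factors. Each choice of $q_{01}$ or $G_l$ costs at most $2\delta e^{\rho\Delta}\le\sigma$. So
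\[
\|(I-P_{00})f_T\|_\rho\le e^{\rho|T|}\big(e^{\sigma(|T|+1)}-1\big)\|f_T\|_\infty .
\]
The inequality $e^s-1\le\lambda^{-1}e^{\lambda s}$ for $s\ge0$ completes the proof of \eqref{eq:scale}.

Take $\lambda=1/(24M\Delta\delta)\ge1$. Then $M\lambda\sigma=1/(2\Delta)$ and $3\sigma\le1/(2\Delta)$, so all indices used below are admissible. Also $\|q_{01}\|_{1/\Delta}\le e\delta$, and $\|f\|_{1/\Delta}\le e^2$ for $f\in\{\one,f_1\}$. Applying \eqref{eq:scale} to each factor of $S_M-S$ gives, for these $f$,
\[
\|(S_M-S)f\|_\infty\le\lambda^{-M}e^{1/2}\cdot e\delta\cdot e^2\le(24M\Delta\delta)^M .
\]

\emph{Step 3: sampling error.} There are at most $5d^2$ averages, each of variables bounded by $2^M$ in absolute value. Let $\epsilon$ be the expression in braces in the theorem. By Hoeffding's inequality and Step 2, with probability at least $1-\varepsilon$, every average is within $\epsilon$ of the corresponding term of \eqref{eq:exact}.

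We may assume $\epsilon\le\kappa^3/2$, since otherwise the claim is trivial. As $e^{-b}\le\delta/(1-\delta)\le1/2$, we have $\mu S\one\ge\kappa/2$. The ratio $\mu Sf_1/\mu S\one$ lies in $[0,1]$, so it is estimated within $8\epsilon/\kappa$. The numerator of \eqref{eq:exact} is therefore estimated within $9\epsilon/\kappa$. Its denominator is at least $\kappa^3$, and the quotient lies in $[0,1]$. The final error is at most
\[
\frac{9\epsilon/\kappa+\epsilon}{\kappa^3/2}\le\frac{20\epsilon}{\kappa^4},
\]
and clipping does not increase it.
\end{proof}

\end{document}
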